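# THE GREEDY BOUND FOR MATROID INTERSECTIONS HAS NO APPROXIMATE CONVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an intersection of $k$ matroids, the greedy heuristic attains at least $1/k$ of the optimal value. We show that this theorem of Korte and Hausmann and of Jenkyns has no converse, even up to approximation. For all $\varepsilon>0$, $k$ and $\alpha$, we give an explicit independence system on which the greedy heuristic attains $1-\varepsilon$ of the optimum, but which no intersection of $k$ matroids approximates within a factor $\alpha$. Matroid $k$-parity systems fail as well, even with copies of elements. We then show that, for $\alpha\ge2$ and $n\ge\alpha^{C}$, some matroid parity system on $n$ elements needs more than $2^{n/\alpha^{C}}$ matroids on its ground set for an $\alpha$-approximation. If the matroids are required to contain the system, the same holds for a system with greedy ratio at least $1-\varepsilon$, with $C$ depending on $\varepsilon$. Up to the value of $C$, no independence system needs more.

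## 1. Introduction

Few algorithms are applied as widely as the greedy heuristic, and the standard explanation of its success is that the constraints are made of a few matroids. This paper asks whether that explanation is always available.

Let $(E,\mathcal F)$ be an independence system and $n=|E|$. For $S\subseteq E$, let $\operatorname{lr}(S)$ and $\operatorname{ur}(S)$ be the smallest and the largest size of a maximal independent subset of $S$. The *rank* of the system is $\operatorname{ur}(E)$, and its *rank quotient* is
$$\operatorname{rq}(\mathcal F)=\min_{S\subseteq E}\frac{\operatorname{lr}(S)}{\operatorname{ur}(S)}\qquad(0/0:=1).$$
Korte and Hausmann [9] and Jenkyns [8] showed that $\operatorname{rq}(\mathcal F)$ is the worst-case ratio of the greedy heuristic, and that $\operatorname{rq}(\mathcal F)\ge 1/k$ for an intersection of $k$ matroids.

The literal converse is false. The matchings of a complete graph have rank quotient at least $1/2$, but the number of matroids needed to represent them is unbounded [6]. This failure is superficial, however. Orient the edges arbitrarily and bound all indegrees and outdegrees by one. These two partition matroids admit every matching, and every set they admit is a union of three matchings. With degree bound two, the same device approximates the symmetric travelling salesman system, the other example with rank quotient at least $1/2$ in [9].

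We therefore call $(E,\mathcal G)$ an *$\alpha$-approximation* of $(E,\mathcal F)$ if
$$\operatorname{ur}_{\mathcal F}(S)/\alpha\le \operatorname{ur}_{\mathcal G}(S)\le \alpha\operatorname{ur}_{\mathcal F}(S)\qquad\text{for all } S\subseteq E .$$
This compares the optimal values for $0/1$ weights only, and requires no inclusion between the two systems. The natural converse would say that a system with rank quotient bounded away from zero has a bounded approximation by a bounded number of matroids.

We allow more than intersections. A *$k$-polymatroid* is an integer-valued, nondecreasing, submodular set function $f$ with $f(\emptyset)=0$ and $f(\{e\})\le k$ for every element $e$. Its *matchings* are the sets $I$ with $f(I)=k|I|$. They form a *matroid $k$-parity system*, called a *matroid parity system* if $k=2$; see [10, 11]. A sum of $k$ matroid rank functions gives the intersection of those matroids.

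We call $(E,\mathcal G)$ *$k$-matroidal* if $\mathcal G$ consists of the images of the matchings of a $k$-polymatroid on $\hat E$ under a map $\varphi:\hat E\to E$. The finite set $\hat E$ may be arbitrarily large, so each element may have any number of different copies.

The greedy bound extends to these systems. Let $I,J$ be matchings, and suppose that no element of $J$ extends $I$ to a larger matching. Submodularity gives $k|J|\le f(I\cup J)\le k|I|+(k-1)|J|$, so $|J|\le k|I|$. Hence $k$-parity systems have rank quotient at least $1/k$, and $k$-matroidal systems at least $1/(k+1)$.

Our first theorem refutes the converse. Throughout, $C$ is an absolute constant unless stated otherwise, and $\log$ has base 2.

**Theorem 1.1.** *Let $k\ge1$ be an integer, $\alpha\ge1$ and $0<\varepsilon<1$. There are explicit independence systems with no $k$-matroidal $\alpha$-approximation and with the following properties:*

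(a) *rank quotient at least $1-\varepsilon$, and $\log n\le C\varepsilon^{-2}\log^2(2k)\log(2k\alpha)$;*

(b) *rank quotient at least $1/5$, rank at most $(2k\alpha)^C$, and $\log n\le C\log(2k)\log(2k\alpha)$.*

In (a), with $\varepsilon$ fixed, the error is polynomial in $n$ for every fixed $k$. One can also take $k=\alpha=\exp(\Omega((\log n)^{1/3}))$, so polylogarithmic losses do not rescue the converse. In (b), both $k$ and $\alpha$ can be polynomial in the rank. This is optimal up to the exponent, since a system of rank $r\ge1$ is $r$-approximated by a matroid of rank one.

Korte and Hausmann also conjectured that the number of matroids in an exact representation can be superlinear, and possibly exponential, in $n$ [9, Remark 3.5]. This follows from a bound of Imolay, see [1, Theorem 1.4]. Our second theorem shows that exponential growth persists under approximation, and on systems where the greedy heuristic works well.

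**Theorem 1.2.** *Let $\alpha\ge2$.*

(a) *For every $n\ge\alpha^{C}$ there is a matroid parity system $(E,\mathcal F)$ with $|E|=n$ such that every intersection of matroids on $E$ that $\alpha$-approximates it uses more than $2^{n/\alpha^{C}}$ matroids.*

(b) *For $0<\varepsilon<1$ there is a constant $C_\varepsilon$ with the following property. For every $n\ge\alpha^{C_\varepsilon}$ there is a system $(E,\mathcal F)$ with $|E|=n$ and $\operatorname{rq}(\mathcal F)\ge1-\varepsilon$ such that every intersection of matroids on $E$ that contains $\mathcal F$ and $\alpha$-approximates it uses more than $2^{n/\alpha^{C_\varepsilon}}$ matroids.*

The earlier work known to us concerns either exact representation or approximation by a single object. The inclusions between intersections of $k$ matroids, Mestre's $k$-extendible systems [12] and systems with rank quotient at least $1/k$ are known to be strict, and the hierarchy has since been refined [4, 5]. Those separations do not exclude approximations. De Vries and Vohra [15], following Milgrom, study approximation by one inner matroid. The cost-sharing bounds of [7] imply that the upper rank of the matching problem is polynomially far from every submodular function. As the example above shows, such a statement does not exclude an approximation by two matroids.

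We borrow three ideas. Lemma 3.1 is the conditioning argument of correlation rounding [3, 14], stated for polymatroids. The recursion in Theorem 3.2 is modelled on Nisan's pseudorandom generator [13]. The polymatroid in Theorem 2.5 adapts a matroid construction of Balcan and Harvey [2].

In Section 2 we construct four independence systems and bound their rank quotients. In Section 3 we prove an inequality valid for all $k$-matroidal systems and deduce Theorem 1.1. In Section 4 we prove Theorem 1.2 and discuss its sharpness.

## 2. The rank quotients of four special systems

Let $\mathcal A$ be a family of subsets of $E$, let $R$ be a positive integer, and let $h$ be increasing and concave on $[0,\infty)$ with $h(0)=0$. Define $\mathcal F(\mathcal A,h,R)$ to consist of the sets $I$ with
$$|I|\le R\qquad\text{and}\qquad \Big|I\cap\bigcup\mathcal B\Big|\le h(|\mathcal B|)\quad\text{for all }\mathcal B\subseteq\mathcal A .$$

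**Lemma 2.1.** *In $\mathcal F(\mathcal A,h,R)$, let $I\ne S$ be a maximal independent subset of $S$ with $|I|<R$. There are a family $\mathcal H\subseteq\mathcal A$, with union $U$, and an integer $1\le x\le|\mathcal H|$ such that*

(i) $|I|/\operatorname{ur}(S)\ge |I\cap U|/h(|\mathcal H|)$;

(ii) $|I\cap U|>h(x)-1$;

(iii) *every member of $\mathcal H$ contains at least $\lfloor h(x)-h(x-1)\rfloor$ elements of $I$.*

**Proof.** For each $e\in S\setminus I$, choose a minimal family $\mathcal B_e$ whose constraint is violated by $I+e$. Its union contains $e$. Let $\mathcal H$ be the union of the families $\mathcal B_e$, and let $x$ be their largest size.

Since $S\setminus I\subseteq U$, we have $\operatorname{ur}(S)\le|I\setminus U|+h(|\mathcal H|)$. Together with $|I\cap U|\le h(|\mathcal H|)$, this gives (i). A family $\mathcal B_e$ of size $x$ gives (ii). By minimality, each member of a family $\mathcal B_e$ of size $y$ contains more than $h(y)-h(y-1)\ge h(x)-h(x-1)$ elements of $I+e$. This gives (iii). ∎

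The first two systems have the same ground set. Fix integers $j\ge1$ and $t\ge2$, and put
$$D=2^j,\qquad q=t^2,\qquad E=\mathbf Z_q^{\,j+1}.$$
For $\omega\in\{0,1\}^j$ and $z\in\mathbf Z_q$, define the *star*
$$A(\omega,z)=\{(a_0,\dots,a_j)\in E:\ a_0+\omega_1a_1+\dots+\omega_ja_j=z\}.$$
A *line* is a set of $q$ elements obtained by fixing $a_1,\dots,a_j$. Every element lies in $D$ of the $Dq$ stars, and every star meets every line exactly once.

**Theorem 2.2.** *Let $\mathcal A$ be the family of stars, $0<\gamma\le1/2$ and $h(x)=q(x/q)^\gamma$. In $\mathcal F=\mathcal F(\mathcal A,h,q)$, every line is independent, every union of at most $t$ stars has upper rank at most $qt^{-\gamma}$, and*
$$\operatorname{rq}(\mathcal F)\ge\Big(1-\frac1t\Big)\Big(\frac{\gamma}{2D}\Big)^{2\gamma}.$$

**Proof.** The first two claims follow from $h(x)\ge\min\{x,q\}$ and $h(t)=qt^{-\gamma}$.

Let $I$ be a maximal independent subset of $S$. We may assume $I\ne S$ and $|I|<q$, and apply Lemma 2.1. Since $h(x)\ge h(1)\ge t$, part (ii) gives $|I\cap U|\ge(1-1/t)h(x)$. Put
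$$\theta=h'(x)=\gamma h(x)/x\le h(x)-h(x-1).$$
If $\theta<1$, then $(q/x)^{1-\gamma}<1/\gamma$. Hence $\operatorname{ur}(S)\le q\le\gamma^{-2\gamma}h(x)$, which suffices.

If $\theta\ge1$, let $y=|\mathcal H|$. By (iii),
$$y\theta/2\le D\,|I\cap U|\le D\,h(y).$$
Thus $(y/x)^{1-\gamma}\le2D/\gamma$, and so $h(y)\le(2D/\gamma)^{2\gamma}h(x)$. Now apply (i). ∎

For $J\subseteq E$, let $v_J$ be the vector with entries $|J\cap A|$, indexed by the stars $A$. We write $v_e$ for $v_{\{e\}}$ and use the Euclidean norm.

**Theorem 2.3.** *Let $\mathcal F$ consist of the sets $I$ such that $\|v_J\|^2\le11D|J|$ for all $J\subseteq I$. Then every line is independent, every star has upper rank at most $11D$, the rank is at most $11q$, and $\operatorname{rq}(\mathcal F)\ge1/5$.*

**Proof.** A subset $J$ of a line has $\|v_J\|^2=D|J|$. A subset of a star has $\|v_J\|^2\ge|J|^2$. Every set has $\|v_J\|^2\ge D|J|^2/q$, by the Cauchy–Schwarz inequality. This proves the first three claims.

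If $Q$ is a circuit and $g\in Q$, then
$$2\langle v_g,v_Q\rangle-D=\|v_Q\|^2-\|v_{Q-g}\|^2>11D,$$
so $\langle v_g,v_Q\rangle>6D$. Let $I$ be a maximal independent subset of $S$. Choose a circuit $Q_e\subseteq I+e$ for each $e\in S\setminus I$, and put $I^*=\bigcup_e(Q_e-e)$. Since $\langle v_g,v_e\rangle\le D$, every $g\in I^*\cup(S\setminus I)$ satisfies $\langle v_g,v_{I^*}\rangle>5D$.

Let $J\subseteq S$ be independent and $J^*=J\setminus(I\setminus I^*)$. Then
$$5D|J^*|\le\langle v_{J^*},v_{I^*}\rangle\le11D\sqrt{|J^*||I^*|}.$$
Hence $|J^*|\le5|I^*|$ and $|J|\le5|I|$. ∎

The other two systems come from a random family. We do not optimize the exponents. Let $d$ be a sufficiently large multiple of 60, and let $w\ge d$ and $1\le\kappa\le2^d$ be integers. Put
$$\begin{gathered}b=d^2w,\qquad \ell=d^{18}\kappa^2,\qquad p=d^{-48}\kappa^{-4},\qquad n=d^{109}\kappa^8w,\\ N=2^{b/100},\qquad R=\ell b/12,\qquad u=4d^2\kappa b.\end{gathered}\tag{1}$$
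Then $p^2n=d^{11}b$, $u\le\min\{R,pn/2\}$ and $\log(n+1)\le b/1000$.

Let $E$ now be any set of $n$ elements. For a family $\mathcal B$ of subsets, let $\lambda_e(\mathcal B)$ be the number of members containing $e$, and put
$$\operatorname{ex}(\mathcal B)=\sum_{e\in E}\max\{\lambda_e(\mathcal B)-2,\,0\}.$$

**Lemma 2.4.** *There is a family $\mathcal A$ of $N$ subsets of $E$, each of size $pn$, with the following properties.*

(A1) *Two distinct members have at most $2d^{11}b$ common elements.*

(A2) *$\operatorname{ex}(\mathcal B)\le b|\mathcal B|/8$ for all $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|\le3\ell$.*

(A3) *Suppose $\kappa=1$, and let $\mathcal D$ be any collection of sets of size at most $dw$. Let $\psi(A)$ be the probability that a random $u$-subset of $A$ has a subset of size $u/d$ that includes no member of $\mathcal D$. Then the mean of $\psi$ over $\mathcal A$ is at least $\psi(E)-1/8$.*

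**Proof.** Choose the $N$ sets independently and uniformly. By the Chernoff bound for the hypergeometric distribution, (A1) fails with probability at most $N^2\exp(-d^{11}b/3)$.

For (A2), first consider $y\le3\ell$ sets that contain each element independently with probability $p$. Since $yp\le1$,
$$\mathbf E\,2^{\operatorname{ex}}\le\Big(1+\sum_{i\ge3}2^{i-2}\frac{(yp)^i}{i!}\Big)^n\le\exp(ny^3p^3)\le\exp(9by/d).$$
Each set has size exactly $pn$ with probability at least $1/(n+1)$. By conditioning on these sizes and using Markov's inequality, (A2) fails with probability at most
$$\sum_{y\ge1}\big(N(n+1)\exp(9b/d)\,2^{-b/8}\big)^y\le\sum_{y\ge1}2^{-by/10}.$$

For fixed $\mathcal D$, the values $\psi(A)$ are independent, lie in $[0,1]$ and have expectation $\psi(E)$. Hoeffding's inequality bounds the probability of failure by $\exp(-N/32)$. If $\kappa=1$, there are at most $(3d^{108})^{dw}\le\sqrt N$ sets of size at most $dw$. So there are at most $2^{\sqrt N}$ collections $\mathcal D$.

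For large $d$, the three failure probabilities have sum less than one. ∎

Fix such a family $\mathcal A$. By (A2), for every $I\subseteq E$ and every $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|\le3\ell$,
$$\sum_{A\in\mathcal B}|I\cap A|\le2\Big|I\cap\bigcup\mathcal B\Big|+\frac{b|\mathcal B|}{8}.\tag{2}$$
Both of the remaining systems contain
$$\mathcal F_0=\{I:\ |I|\le R,\ \ |I\cap A|\le b/2\text{ for all }A\in\mathcal A\}.$$

**Theorem 2.5.** *For $\kappa=1$, there is a matroid parity system $\mathcal F\supseteq\mathcal F_0$ in which every $A\in\mathcal A$ has upper rank at most $b$. In particular, $\operatorname{rq}(\mathcal F)\ge1/2$.*

**Proof.** Let $\chi_S$ be the indicator function of $S$. The function
$$g(\mathcal B,S)=b|\mathcal B|+\sum_{e\in E}\Big(\min\{2,\ \lambda_e(\mathcal B)+2\chi_S(e)\}-\lambda_e(\mathcal B)\Big)$$
is submodular on the subsets of the disjoint union of $\mathcal A$ and $E$, and it is nondecreasing in $S$. It can be rewritten as
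$$g(\mathcal B,S)=2|S|+b|\mathcal B|-\operatorname{ex}(\mathcal B)-\sum_{e\in S}\min\{2,\lambda_e(\mathcal B)\}.\tag{3}$$
Put
$$f(S)=\min\Big\{2R,\ \min_{|\mathcal B|\le2\ell}g(\mathcal B,S)\Big\}.$$
By (A2), $g(\mathcal B,S)\ge g(\mathcal B,\emptyset)\ge7b|\mathcal B|/8$ in this range. So $f$ is integer-valued and nondecreasing, with $0\le f(S)\le2|S|$.

We check submodularity for two sets $S,S'$. If one of them has value $2R$, it follows from monotonicity and $f\le2R$. Otherwise both minima are attained by families of size at most $\ell$. The union and the intersection of these families are admissible, and the submodularity of $g$ applies. Thus $f$ is a 2-polymatroid.

By (3) and (A2), every member of $\mathcal F_0$ is a matching of $f$. Taking $\mathcal B=\{A\}$ in (3) shows that a matching has at most $b$ elements in $A$. ∎

**Theorem 2.6.** *Let $1/\gamma\ge2$ be an integer, let $d$ be sufficiently large in terms of $\gamma$, and put*
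$$\kappa=d^{31/\gamma},\qquad x_0=\kappa/d^{12},\qquad h(x)=\kappa b\min\{x,\ x_0^{1-\gamma}x^\gamma\}.$$
*Then $\mathcal F=\mathcal F(\mathcal A,h,R)$ contains $\mathcal F_0$ and all sets of size at most $\kappa b$. Every $A\in\mathcal A$ has upper rank at most $\kappa b$, and*
$$\operatorname{rq}(\mathcal F)\ge(1-2/d)(\gamma/4)^{2\gamma}.$$

**Proof.** We have $h(1)=\kappa b\le R$ and $h(\ell)\ge\kappa bx_0\kappa^\gamma=d\ell b$. By concavity, $h(x)\ge db\min\{x,\ell\}$. These facts give all claims except the last. For the last, we may again assume that Lemma 2.1 applies.

Suppose first that $x\le x_0$. Each member of $\mathcal H$ then contains $\kappa b$ elements of $I$. By (A1), any $y\le2x_0$ members of $\mathcal H$ cover at least
$$y\kappa b-y^2d^{11}b\ge(1-2/d)\,y\kappa b$$
elements of $I$. For $y=2x_0$ this exceeds $h(y)$. Hence $|\mathcal H|<2x_0$ and $|I\cap U|\ge(1-2/d)h(|\mathcal H|)$, and (i) applies.

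Now suppose that $x>x_0$. By (ii), $h(x)<R$, so $x<\ell$. Therefore
$$h(x)-h(x-1)\ge\theta:=\gamma h(x)/x\ge\gamma db\ge b.$$
By (iii) and (2), every $\mathcal B\subseteq\mathcal H$ with $|\mathcal B|\le\ell$ satisfies $|\mathcal B|\theta\le4|I\cap U|$. Since $4R<\ell b$, it follows that $y=|\mathcal H|<\ell$ and $y\theta\le4h(y)$. As $y\ge x$, we obtain $(y/x)^{1-\gamma}\le4/\gamma$, and so $h(y)\le(4/\gamma)^{2\gamma}h(x)$. Parts (i) and (ii) complete the proof. ∎

## 3. An inequality for an arbitrary $k$-matroidal system

For a polymatroid $f$, write
$$f(A\mid X)=f(A\cup X)-f(X),\qquad \iota(A;B\mid X)=f(A\mid X)-f(A\mid X\cup B).$$
The quantity $\iota$ is symmetric in $A$ and $B$. By submodularity,
$$\iota(A;B\mid X)\ge f(A\cap B\mid X)\ge0.\tag{4}$$

**Lemma 3.1.** *Let $(A_y)$ and $(B_z)$ be finite nonempty families of sets, each set having $f$-value at most $s$. For every set $X_0$ and every integer $T\ge1$, there is a set $X\supseteq X_0$ with $f(X)\le f(X_0)+Ts$ such that the mean of $\iota(A_y;B_z\mid X)$ over all pairs $(y,z)$ is at most $s/T$.*

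**Proof.** Start with $X=X_0$. While the mean exceeds $s/T$, choose an index $z$ for which the mean over $y$ exceeds $s/T$, and add $B_z$ to $X$. Each step lowers the mean of $f(A_y\mid X)$ by more than $s/T$. That mean lies in $[0,s]$, so there are fewer than $T$ steps. ∎

We return to the stars and lines of $\mathbf Z_q^{\,j+1}$, where $q=t^2$ and $D=2^j$. Covering a line takes $q$ stars. The next theorem says that, with too few matroids, some line nevertheless has little more rank than $\sqrt q$ stars.

**Theorem 3.2.** *Let $\mathcal G$ be a $k$-matroidal system on $\mathbf Z_q^{\,j+1}$, where $D\ge2(k+1)$. Suppose that every union of at most $t$ stars has upper rank at most $\sigma$. Then some line has upper rank at most $4j^2(k+1)\sigma$.*

**Proof.** Put $K=k+1$. Add the function $Z\mapsto|\varphi(Z)|$ to the $k$-polymatroid defining $\mathcal G$. This gives a $K$-polymatroid $f$, and $\operatorname{ur}_{\mathcal G}(S)$ is the largest size of a matching of $f$ in $\varphi^{-1}(S)$. From now on, stars and lines are replaced by their preimages.

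Define the *deficiency*
$$\delta(Z\mid X)=K|Z|-f(Z\mid X).$$
It is nondecreasing in $X$ and at most $K|Z|$. If $Z_1,Z_2,\dots$ partition a matching $Z$, then
$$\sum_i\delta(Z_i\mid X)\le f(Z)-f(Z\mid X)\le f(X).\tag{5}$$
For arbitrary sets,
$$\delta(Z\mid X\cup A\cup B)\ge\delta(Z\mid X\cup A)+\delta(Z\mid X\cup B)-\delta(Z\mid X)-\iota(A;B\mid X),\tag{6}$$
because the difference of the two sides equals $\iota(A;B\mid X\cup Z)$.

Each of the $D$ stars through an element will give it one unit of deficiency. Using (6), we shall choose a line on which these units add up, apart from a controlled error.

*Step 1: small blocking sets.* Start with $W=\emptyset$. As long as $W$ can be extended to a matching by more than $\sigma/t$ new elements of a single star, extend it. By hypothesis this happens fewer than $t$ times, and the final set has $|W|\le\sigma$.

For each star, choose a maximal set $B_\omega(z)\subseteq A(\omega,z)\setminus W$ whose union with $W$ is a matching. Then $f(B_\omega(z))\le K\sigma/t$. By maximality and integrality, every element $e$ of the star has $f(\{e\}\mid W\cup B_\omega(z))\le K-1$. Therefore
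$$\delta(Z\mid W\cup B_\omega(z))\ge|Z|\qquad\text{for all }Z\subseteq A(\omega,z).\tag{7}$$

*Step 2: choosing the line.* We choose $a_1,\dots,a_j$ in turn. At stage $i=0,\dots,j$, each word $\tau=(\omega_{i+1},\dots,\omega_j)\in\{0,1\}^{j-i}$ receives a set $X_\tau$ and sets $B_\tau(z)$, $z\in\mathbf Z_q$, with
$$f(X_\tau)\le2^i(1+i/2)K\sigma,\qquad f(B_\tau(z))\le2^iK\sigma/t.\tag{8}$$
At stage 0, take $X_\omega=W$ and the sets from Step 1.

At stage $i\ge1$, apply Lemma 3.1 to the families $B_{0\tau}(\cdot)$ and $B_{1\tau}(\cdot)$, with $T=t$ and starting set $X_{0\tau}\cup X_{1\tau}$. Call the result $X_\tau$. By averaging, there is one value $a_i\in\mathbf Z_q$ such that
$$\sum_\tau\sum_z\iota\big(B_{0\tau}(z);B_{1\tau}(z+a_i)\mid X_\tau\big)\le2^{j-i}\,q\,\frac{2^{i-1}K\sigma}{t^2}=\frac{DK\sigma}2.\tag{9}$$
Put $B_\tau(z)=B_{0\tau}(z)\cup B_{1\tau}(z+a_i)$. The second bound in (8) is immediate. The first follows from
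$$f(X_\tau)\le2^i\big(1+(i-1)/2\big)K\sigma+2^{i-1}K\sigma.$$

*Step 3: adding the deficiencies.* Let $Z$ be a matching in the line given by $a_1,\dots,a_j$. For a word $\tau$ of stage $i$, let $Z_\tau(z)$ be the part of $Z$ on which
$$a_0+\omega_{i+1}a_{i+1}+\dots+\omega_ja_j=z.$$
For each $\tau$ these parts partition $Z$, and for $i\ge1$ we have $Z_\tau(z)=Z_{0\tau}(z)=Z_{1\tau}(z+a_i)$. Summing over the words of stage $i$, put
$$\Delta_i=\sum_\tau\sum_z\delta\big(Z_\tau(z)\mid X_\tau\cup B_\tau(z)\big).$$
Then $\Delta_0\ge D|Z|$ by (7), while $\Delta_j\le K|Z|$.

Apply (6) to every term of $\Delta_i$. Since $X_\tau$ contains $X_{0\tau}$ and $X_{1\tau}$, the positive terms sum to at least $\Delta_{i-1}$. The negative terms are bounded by (5), (8) and (9). Thus
$$\Delta_i\ge\Delta_{i-1}-(1+i/2)DK\sigma-DK\sigma/2\ge\Delta_{i-1}-2jDK\sigma.$$
It follows that $(D-K)|Z|\le2j^2DK\sigma$. As $D\ge2K$, we obtain $|Z|\le4j^2K\sigma$. ∎

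**Proof of Theorem 1.1.** Take $j=\lceil\log(2k+2)\rceil$.

(a) Let $\gamma=\varepsilon^2/(100j)$, and let $t$ be the least integer with $t^\gamma>4j^2(k+1)\alpha^2$. Then $1/t\le\varepsilon/2$ and $\ln(2D/\gamma)\le9j/\varepsilon$. The system of Theorem 2.2 therefore has rank quotient at least $1-\varepsilon$.

For a $k$-matroidal $\alpha$-approximation, every line has upper rank at least $q/\alpha$. Theorem 3.2, with $\sigma=\alpha qt^{-\gamma}$, would give
$$q/\alpha\le4j^2(k+1)\,\alpha q\,t^{-\gamma},$$
contrary to the choice of $t$. The size bound follows from $n=t^{2(j+1)}$.

(b) Let $t$ be the least integer above $44j^2(k+1)D\alpha^2$, and take the system of Theorem 2.3. Theorem 3.2, with $\sigma=11D\alpha t$, gives a contradiction in the same way. The rank is at most $11t^2$, and again $n=t^{2(j+1)}$. ∎

## 4. The number of matroids in an arbitrary approximation

In this section we use the parameters (1), the family $\mathcal A$ of Lemma 2.4 and the system $\mathcal F_0$. The first lemma supplies large independent sets.

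**Lemma 4.1.** *Let $A_1,B_1,\dots,A_\ell,B_\ell$ be distinct members of $\mathcal A$, and let $Z_i\subseteq A_i\cap B_i$ with $|Z_i|\ge b$. Then $Z=\bigcup_iZ_i$ contains a member of $\mathcal F_0$ of size $R$.*

**Proof.** Suppose that a maximal $\mathcal F_0$-independent subset $I$ of $Z$ has $|I|<R$. The family $\mathcal H$ of members $A$ with $|I\cap A|=b/2$ covers $Z\setminus I$. By (2), a subfamily of $\mathcal H$ of size $\ell/2$ would give $3\ell b/16\le2R$, which is false. So $|\mathcal H|<\ell/2$.

Select $\ell/2$ of the pairs $A_i,B_i$ that avoid $\mathcal H$. Let $\mathcal B$ consist of their members and those of $\mathcal H$. Consider an element lying in $c\ge1$ of the selected sets $Z_i$. It contributes at least $2c-2\ge c-1$ to $\operatorname{ex}(\mathcal B)$. If it is outside $I$, it contributes at least $2c-1\ge c$. Hence, by (A2),
$$\ell b/2\le\operatorname{ex}(\mathcal B)+|I|\le3\ell b/16+\ell b/12,$$
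a contradiction. ∎

When there are exponentially many matroids, a small upper rank need not be caused by any one of them. The next lemma shows that, for many members of $\mathcal A$, a single matroid still has small rank on a substantial part.

**Lemma 4.2.** *Let $\mathcal F\supseteq\mathcal F_0$ be an independence system in which every $A\in\mathcal A$ has upper rank at most $\kappa b$. Let $\mathcal G$ be a $d$-approximation of $\mathcal F$ that is an intersection of $m\le2^{w-2}$ matroids. Suppose that $\kappa=1$, or that $\mathcal G$ contains all sets of size at most $\kappa dw$.*

*Then at least half of the members $A\in\mathcal A$ have a subset $A'$, with $|A'|\ge d^{-5}|A|$, whose rank in one of the matroids is at most $u$.*

**Proof.** Call a set *clean* if all its subsets of size at most $\kappa dw$ belong to $\mathcal G$. Call $A$ *good* if, with probability at least $1/2$, a random $u$-subset of $A$ has a clean subset of size $u/d$.

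We first show that at least half of the members are good. Under the second assumption, all of them are. Let $\kappa=1$. A random $u$-subset of $E$ has at least $b/2$ elements in a given member of $\mathcal A$ with probability at most
$$\binom u{b/2}p^{b/2}\le(24d^2p)^{b/2}\le2^{-b}.$$
So it belongs to $\mathcal F_0$ with probability at least $7/8$, and in that case it contains a member of $\mathcal G$ of size $u/d$. Apply (A3), with $\mathcal D$ the collection of $\mathcal G$-dependent sets of size at most $dw$. The mean of $\psi$ is at least $3/4$, so at least half of the members are good.

Now let $A$ be good, and suppose that it has no subset $A'$ as in the statement. Draw $u$ distinct random elements of $A$, one at a time. Fix one of the matroids. The span of the earlier elements contains fewer than $d^{-5}|A|$ elements of $A$, and at least $|A|/2$ elements are still available. So each new element lies in that span with conditional probability at most $2d^{-5}$. The sample therefore has nullity (size minus rank) at least $\kappa w$ with probability at most
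$$\binom u{\kappa w}(2d^{-5})^{\kappa w}\le(24/d)^{\kappa w}\le2^{-w}.$$
Since $A$ is good and $m2^{-w}\le1/4$, there is a clean set $Y\subseteq A$ of size $u/d=4d\kappa b$ whose nullity is less than $\kappa w$ in every matroid.

A matroid on $Y$ of nullity $\nu\ge1$ has at most $\binom{|Y|}{\nu-1}$ circuits. Indeed, their complements are the hyperplanes of the dual matroid, which has rank $\nu$. Thus each of our matroids has at most $\binom{|Y|}{\kappa w}\le(12d^3)^{\kappa w}$ circuits in $Y$.

As $Y$ is clean, each of these circuits has more than $\kappa dw$ elements. It lies in a random subset of $Y$ of size $|Y|/2$ with probability at most $2^{-\kappa dw}$. Since
$$m\,(12d^3\,2^{-d})^{\kappa w}<1,$$
some such subset belongs to $\mathcal G$. Hence $\operatorname{ur}_{\mathcal G}(A)\ge2d\kappa b>d\operatorname{ur}_{\mathcal F}(A)$, a contradiction. ∎

**Theorem 4.3.** *There are no systems $\mathcal F$ and $\mathcal G$ satisfying the hypotheses of Lemma 4.2.*

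**Proof.** Suppose there are. By Lemma 4.2, one matroid, with rank function $r$, has $r(A')\le u$ for all $A$ in a family $\mathcal C\subseteq\mathcal A$ with $|\mathcal C|\ge N/(2m)\ge n$.

By the Cauchy–Schwarz inequality, the mean of $|A'\cap B'|$ over all $(A,B)\in\mathcal C^2$ is at least
$$(d^{-5}pn)^2/n=db.$$
The pairs with $A=B$ contribute at most 1 to this mean. Call a pair *rich* if $A\ne B$ and $|A'\cap B'|\ge b$. By (A1), the proportion $\beta$ of rich pairs satisfies $db\le1+b+2\beta d^{11}b$. Thus $\beta\ge d^{-10}/4$.

Apply Lemma 3.1 to $r$, with both families equal to $(A')_{A\in\mathcal C}$, with $X_0=\emptyset$ and with $T=d^{14}\kappa$. We obtain a set $X$ with $r(X)\le Tu$. By Markov's inequality, a proportion at least $d^{-10}/8$ of all pairs are rich and satisfy
$$\iota(A';B'\mid X)\le8d^{10}u/T.$$
Any $2\ell$ members of $\mathcal C$ occur in a proportion at most $4\ell/n<d^{-10}/8$ of the pairs. So we can choose $\ell$ such pairs $(A_i,B_i)$ whose members are all distinct.

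Put $Z=\bigcup_i(A_i'\cap B_i')$. By (4),
$$\operatorname{ur}_{\mathcal G}(Z)\le r(Z)\le r(X)+\sum_i r(A_i'\cap B_i'\mid X)\le Tu+\frac{8\ell d^{10}u}{T}=\frac{36\,\ell b}{d^2}.$$
On the other hand, Lemma 4.1 gives $\operatorname{ur}_{\mathcal G}(Z)\ge R/d=\ell b/(12d)$. These bounds are incompatible for $d>432$. ∎

**Proof of Theorem 1.2.** For (a), use the system of Theorem 2.5, where $\kappa=1$. For (b), use the system of Theorem 2.6, with $\gamma$ so small that $(\gamma/4)^{2\gamma}\ge1-\varepsilon/2$ and with $d\ge4/\varepsilon$. In case (b), an approximation that contains $\mathcal F$ contains all sets of size at most $\kappa dw$, because $\kappa dw\le\kappa b$.

In both cases, let $d$ be the least admissible value with $d\ge\alpha$. Then $d$ and $P=d^{109}\kappa^8$ are at most a fixed power of $\alpha$, the power depending on $\varepsilon$ in case (b). Given $n$, take $w=\lfloor n/P\rfloor$ and add $n-Pw$ loops to the system. This preserves both the rank quotient and the property of being a matroid parity system. An approximation of the enlarged system restricts to one of the original system.

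For a suitable exponent $C$, respectively $C_\varepsilon$, the assumption $n\ge\alpha^C$ gives $w\ge d$ and $w-2\ge n/\alpha^C$. By Theorem 4.3, more than $2^{w-2}$ matroids are needed. ∎

The next theorem shows that these bounds are sharp up to the power of $\alpha$, even among all independence systems.

**Theorem 4.4.** *Let $\alpha\ge1$ be an integer. Every independence system $(E,\mathcal F)$ has an $\alpha$-approximation that contains $\mathcal F$ and is an intersection of at most $(3\alpha)^{\lceil n/\alpha\rceil}$ matroids.*

**Proof.** As in [9, Lemma 3.1], the sets that do not contain a given circuit form a matroid. Intersect these matroids over all circuits of size at most $s=\lceil n/\alpha\rceil$. There are at most $(3n/s)^s\le(3\alpha)^s$ such circuits. The intersection contains $\mathcal F$. Each of its members splits into at most $\alpha$ sets of size at most $s$, and these belong to $\mathcal F$. ∎

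We close with two remarks.

**Remark 4.5.** Theorem 1.2(a) also limits linear relaxations. Take any $2^{n/\alpha^C}$ or fewer matroids on $E$ that contain the matroid parity system of that theorem. For some $0/1$ weights, the intersection of their polytopes contains an integral point worth more than $\alpha$ times the optimum. By contrast, local search solves unweighted matroid parity to within any fixed relative error in polynomial time [10].

**Remark 4.6.** Three questions are left open here. We do not know whether the requirement that the matroids contain $\mathcal F$ can be dropped from Theorem 1.2(b). We do not know whether $k$ and $\alpha$ in Theorem 1.1 can both be polynomial in $n$. Finally, Theorem 1.1 does not decide whether every $k$-extendible system has a $k'$-matroidal $\alpha$-approximation with $k'$ and $\alpha$ depending only on $k$.
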